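# Temporal-difference learning and Q-learning in the mean-field regime: global convergence with learned features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value-based reinforcement learning with wide two-layer networks in the mean-field regime, where training is neither approximately linear nor a gradient flow. For the semi-gradient update with weight decay and Gaussian parameter noise, we show that a slow warm-up of the learning rate gives global convergence without a target network. For policy evaluation, an explicit schedule drives TD(λ) to the exact value function of every Markov reward process with an invariant measure, reversible or not. For control, on-policy soft Q-learning converges to the optimal action-value function under assumptions that cover all finite ergodic decision processes. We extend the evaluation result to finite networks trained on minibatches. Finally, we show that TD learns, from polynomially many transitions, value functions for which lazy training needs exponentially many. The training time for evaluation is polynomial in a log-Sobolev constant, which can be exponentially large.

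## 1. Introduction

Many successes of deep reinforcement learning, starting with the Atari agents of Mnih et al. (2015), rest on temporal-difference (TD) learning and its control variant, Q-learning. These algorithms move a network towards a target that the network itself produces, and in general they descend no loss. Tsitsiklis and Van Roy (1997) proved that on-policy TD converges for linear models, and gave a nonlinear model for which it diverges. A central question since then has been whether a network can learn its features by such updates and still converge.

Wide networks have two tractable limits, and Agazzi and Lu (2021) analyzed TD in both. In the *lazy* limit TD converges, but the features stay fixed. In the *mean-field* limit the features move, and they proved that the limit is the true value function *provided that the dynamics converges*. They left open both the convergence itself and the extension to Q-learning.

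The goal of this work is to prove convergence in both problems for noisy training, the setting in which the general theory of mean-field supervised learning has been developed. The only further ingredient is a schedule for the hyperparameters.

**Related Works.** Cai et al. (2019) analyze neural TD near initialization, and Brandfonbrener and Bruna (2020) treat sufficiently reversible chains. The mean-field bounds of Zhang et al. (2020) contain an error that vanishes only in the lazy limit. Yamamoto et al. (2024) obtain feature learning with a double-loop algorithm.

The closest work is by Settai, Kozuno and Ito (2026). They prove convergence of noisy mean-field TD and soft Q-learning when the relaxation due to regularization dominates the sensitivity of the bootstrap target. This calls for strong regularization and leaves a bias. We need no such condition, and our bias tends to zero. The bias bound (8) below is essentially theirs.

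In supervised learning, the noiseless theorem of Chizat and Bach (2018) also assumes convergence. Noise removes this assumption (Mei et al., 2018; Nitanda et al., 2022), and annealing removes the bias (Chizat, 2022). These proofs use a decreasing free energy, which TD lacks.

What TD retains is monotonicity. This alone does not give global convergence, as the oscillating descent-ascent dynamics of Mourrat and Pillaud-Vivien (2026) show. Wang and Chizat (2026) and Seo et al. (2026) prove that it gives *local* stability, and we borrow the $H^{-1}$ energy used by the former. For control we use an idea of van der Laan and Kallus (2025): the soft Bellman operator contracts locally in the on-policy norm, so that its fixed point can be followed in the temperature. They apply this to fitted Q-iteration over a convex class.

**Contributions.**

1. We prove that mean-field TD(λ), started from the standard Gaussian initialization, converges to the exact value function on a general state space. The schedule depends only on the discount factor (Theorem 1).
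2. We prove convergence of soft Q-learning to the optimal action-value function when both the target and the behavior policy are computed from the current network (Theorem 2).
3. We extend the evaluation guarantee to finite width, discrete time and minibatches, with requirements polynomial in the training time (Theorem 3).
4. We separate mean-field TD from lazy TD exponentially in sample complexity (Theorem 4 and Section 5.3).

**Organization of the paper.** Section 2 introduces the dynamics and its fixed points. Section 3 treats policy evaluation, Section 4 control, and Section 5 finite networks and finite data. Section 6 concludes. The appendices contain the remaining proofs.

## 2. Markov Reward Processes, TD learning and the mean-field limit

Consider a Markov reward process (MRP) on a Polish space $\mathcal S$, with kernel $P$, an invariant probability $\mu$, rewards $|r(s,s')|\le1$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The value function $V^*(s)=\mathbb E_s\sum_{k\ge0}\gamma^kr(s_k,s_{k+1})$ is bounded by $H$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal F=L^2(\mu)$, and $\|\cdot\|_\infty$ for the supremum over all states. The letter $C$ denotes absolute constants.

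For $\lambda\in[0,1)$ the TD operator is
$$T^\lambda V(s)=(1-\lambda)\sum_{j\ge0}\lambda^j\,\mathbb E_s\Big[\sum_{k=0}^j\gamma^kr(s_k,s_{k+1})+\gamma^{j+1}V(s_{j+1})\Big].$$
It is an affine $\gamma$-contraction of $\mathcal F$ with fixed point $V^*$ (Tsitsiklis and Van Roy, 1997). Hence there is a linear operator $A$, in general not symmetric, with
$$T^\lambda V-V=A(V^*-V),\qquad \|A\|\le2,\qquad\langle V,AV\rangle\ge\|V\|^2/H.\tag{1}$$

### 2.1 Mean-field models and noisy training

A neuron has parameters $\omega=(a,w)\in\mathbb R\times\mathbb R^{m-1}$ and output $\psi(s;\omega)=a\,\phi(s;w)$. A probability measure $\nu$ on $\mathbb R^m$ defines the network $V_\nu=\int\psi(\cdot;\omega)\,\nu(d\omega)$.

**Assumption 1.**

a) *Regularity:* $\phi$ is measurable, $C^2$ in $w$, and $|\phi|,\ |\nabla_w\phi|,\ \|\nabla_w^2\phi\|_{\rm op}\le1$.

b) *Universality:* the functions $\phi(\cdot;w)$ span a dense subspace of $\mathcal F$.

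Part a) is assumed throughout, and part b) only where stated. An example is $\phi=\tanh(w\cdot s)$, with inputs in the unit ball that have a nonzero constant coordinate.

The algorithm starts $N$ neurons independently from $\pi_0=\mathcal N(0,I_m)$ and sets $V_k^N=\frac1N\sum_i\psi(\cdot;\omega_k^i)$. For $\lambda=0$ and a minibatch of $B$ transitions, its update is
$$\omega^i_{k+1}=(1-\eta)\,\omega_k^i+\frac{\eta\beta_{k\eta}}B\sum_{(s,s')}\delta(s,s';V_k^N)\,\nabla_\omega\psi(s;\omega_k^i)+\sqrt{2\eta}\,\xi_k^i .\tag{2}$$
Here $\delta(s,s';V)=r(s,s')+\gamma V(s')-V(s)$, and the $\xi^i_k$ are independent standard Gaussian vectors. This is the usual TD step combined with shrinking and perturbing the weights (Ash and Adams, 2020). We call $\beta_t$ the learning rate.

To describe the mean-field limit, define for $f\in\mathcal F$
$$g_f(w)=\langle f,\phi(\cdot;w)\rangle,\qquad U_f(\omega)=a\,g_f(w).$$
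A *signal* is a measurable, locally bounded path $t\mapsto f_t\in\mathcal F$ that vanishes for $t<0$. It drives a neuron by
$$d\omega_t=\big(\nabla U_{f_t}(\omega_t)-\omega_t\big)\,dt+\sqrt2\,dW_t ,\tag{3}$$
where $\omega_t$ is stationary with law $\pi_0$ for $t\le0$. Let $\nu_t$ be the law of $\omega_t$, and put $V_t[f]=V_{\nu_t}$. Mean-field TD(λ) is the closed loop
$$f_t=\beta_t\,(T^\lambda V_t-V_t),\qquad V_t=V_t[f].\tag{4}$$
In the time variable $\int\beta_t\,dt$, this is the usual mean-field TD flow with weight decay and diffusion of strength $1/\beta_t$.

### 2.2 Gibbs measures and fixed points

For a constant signal $f$, the invariant law of (3) is $\pi_f\propto e^{U_f}\pi_0$. Write
$$\mathcal G(f)=V_{\pi_f},\qquad D(\nu)=\mathrm{KL}(\nu\,|\,\pi_0).$$
Let $C_{\rm LS}(f)$ be the log-Sobolev constant of $\pi_f$, normalized so that $C_{\rm LS}(0)=1$.

**Lemma 1 (Gibbs measures).** *If $\|f\|,\|f'\|\le M$ and $D(\nu)<\infty$, then*
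$$\|\mathcal G(f)\|_\infty\le M,\qquad C_{\rm LS}(f)\le(1+M)^2e^{M^2/2},\tag{5}$$
$$\|\mathcal G(f)-\mathcal G(f')\|_\infty^2\le(1+M^2)\,\langle f-f',\mathcal G(f)-\mathcal G(f')\rangle,\tag{6}$$
$$D(\pi_f)\le D(\nu)+\langle f,\mathcal G(f)-V_\nu\rangle .\tag{7}$$

**Lemma 2 (Fixed points).** *For every $\beta\ge0$, the equation $f=\beta A(V^*-\mathcal G(f))$ has a unique solution $\bar f_\beta$. Put $\bar\nu_\beta=\pi_{\bar f_\beta}$ and $\bar V_\beta=\mathcal G(\bar f_\beta)$. For $\beta>0$,*
$$\|\bar V_\beta-V^*\|^2+\frac{2H}\beta D(\bar\nu_\beta)\le\inf_\nu\Big\{4H^2\|V_\nu-V^*\|^2+\frac{2H}\beta D(\nu)\Big\}.\tag{8}$$
*With $M=4H^2\beta$ and $0\le\beta'\le\beta$,*
$$\|\bar f_\beta\|\le M,\qquad D(\bar\nu_\beta)\le2H^3\beta,\qquad\|\bar f_\beta-\bar f_{\beta'}\|\le4H^2(1+M)^3(\beta-\beta').\tag{9}$$
*Under Assumption 1 b), $\bar V_\beta\to V^*$ in $\mathcal F$ as $\beta\to\infty$.*

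## 3. Policy evaluation

Define $K_\beta=\max\{2,\ H,\ \beta,\ \sup_{b\le\beta}C_{\rm LS}(\bar f_b)\}$. This is finite by (5) and (9).

**Theorem 1 (Global convergence of TD(λ)).** *There are absolute constants $C,c_0>0$ such that the following holds for every MRP as above and every $\lambda\in[0,1)$. In both cases (4) has a unique solution.*

*a) Let $\beta>0$ and $\beta_t=\beta\min\{1,t/T\}$ with $T\ge K_\beta^C$. Then $\nu_t\to\bar\nu_\beta$ in total variation, and*
$$\|V_t-\bar V_\beta\|_\infty\le\exp\big(-(t-T)/K_\beta^C\big)\qquad\text{for }t\ge T.$$

*b) Let $\beta_t=c_0H^{-2}\big(\sqrt{\log(e+t)}-1\big)$. Then $\|V_t-\bar V_{\beta_t}\|_\infty\le(e+t)^{-1/4}$. In particular, under Assumption 1 b),*
$$\lim_{t\to\infty}\|V_t-V^*\|=0 .$$

The proof regards the population of neurons as a device that turns a signal into a value function. This device forgets its distant past, and its linear response is dissipative in $H^{-1}$. Monotone feedback therefore cannot sustain a deviation from the fixed point at first order. The next lemma makes this quantitative, with constants independent of the dimension.

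**Lemma 3 (Estimate on one window).** *Let $K\ge2$, $\ell>0$ and $I=[t-2\ell,t]$. Let $f$ be a signal with $\|f_u\|\le K$ for $u\le t$. Let $(\bar f_u)_{u\in I}$ be a continuous path with $\|\bar f_u\|\le K$ and $C_{\rm LS}(\bar f_t)\le K$. Put $X_u=V_u[f]-\mathcal G(\bar f_u)$, and suppose that on $I$*
$$f_u=\bar f_u+f_u^{\rm mon}+f_u^{\rm err},\qquad\|f_u^{\rm mon}\|\le K\|X_u\|_\infty,\qquad\langle f^{\rm mon}_u,X_u\rangle\le0 .$$
*Set $\varepsilon=\sup_I\|X_u\|_\infty$ and $\Delta^2=\int_I(\|f_u^{\rm err}\|^2+\|\bar f_u-\bar f_t\|^2)\,du$. Then*
$$\|X_t\|_\infty\le K^C\big(\ell\varepsilon^2+\Delta+e^{-\ell/(4K)}\big).$$

Since the right side is quadratic in $\varepsilon$, the network can follow any slowly moving fixed point around which the feedback is monotone. We state this for general feedback maps $F_t$ from bounded functions to $\mathcal F$. They are assumed continuous in $t$, and Lipschitz for $\|\cdot\|_\infty$ on bounded sets, locally uniformly in $t$.

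**Proposition 1 (Tracking).** *There is an absolute constant $q$ with the following property. Let $\tau_t\ge2^q$ be nondecreasing and 1-Lipschitz, and put $K_t=\tau_t^{1/q}$. Let $\bar f_t$ be a path with $\bar f_0=0$, put $\bar V_t=\mathcal G(\bar f_t)$, and assume:*

*(i) $1+\|\bar f_t\|\le K_t$ and $C_{\rm LS}(\bar f_t)\le K_t$.*

*(ii) Whenever $\|V-\bar V_t\|_\infty\le1/K_t$,*
$$\|F_t(V)-\bar f_t\|\le K_t\|V-\bar V_t\|_\infty,\qquad\langle F_t(V)-\bar f_t,V-\bar V_t\rangle\le0.$$

*(iii) $\|\bar f_t-\bar f_u\|\le\int_u^t\tau_v^{-1}dv$ for $u\le t$.*

*Then the following hold.*

*a) Suppose a signal satisfies $\|f_t\|\le K_t$ and $\int_0^t\|f_u-F_u(V_u[f])\|^2du\le\tau_t^{-2}$ for all $t\le t_1$. Then $\|V_t[f]-\bar V_t\|_\infty\le\tau_t^{-1/2}$ for all $t\le t_1$.*

*b) The equation $f_t=F_t(V_t[f])$ has a unique solution, which satisfies this bound for all $t$.*

*c) If $K_t\equiv K$ and $\bar f_t$ is constant for $t\ge T$, this solution satisfies $\|V_t[f]-\bar V_T\|_\infty\le e^{-(t-T)/(48K)}$ for $t\geq T$, and $\nu_t\to\pi_{\bar f_T}$ in total variation.*

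Lemmas 1–3 and Proposition 1 are proved in Appendix A.

**Proof of Theorem 1.** Apply Proposition 1 to $F_t(V)=\beta_tA(V^*-V)$ and the path $\bar f_{\beta_t}$. Put $M_t=4H^2\beta_t$. By (1), condition (ii) holds as soon as $K_t\ge2\beta_t$. By (9), the path has norm at most $M_t$ and speed at most $(1+M_t)^3\dot M_t$.

For a), conditions (i) and (ii) hold with $K_t$ equal to a fixed power of $K_\beta$. The speed is at most $(1+M_T)^4/T$, so (iii) holds when $T$ exceeds a larger fixed power of $K_\beta$.

For b), take $\tau_t=\max\{2^q,\sqrt{e+t}\}$. Since $M_t\le4c_0\sqrt{\log(e+t)}$, for small $c_0$ we have
$$(1+M_t)^2e^{M_t^2/2}\le(e+t)^{8c_0+8c_0^2}\le K_t,\qquad(1+M_t)^3\dot M_t\le2c_0(e+t)^{12c_0-1}\le\tau_t^{-1}.$$
Together with (5), these inequalities give (i)–(iii). Lemma 2 then gives the convergence to $V^*$. ∎

**Remark 1 (Length of the warm-up).** In the worst case, (5) and (9) give a log-Sobolev constant $\exp(O(H^4\beta^2))$ for large $\beta$. Much more is true if $V^*=\mathcal G(f^\dagger)$ for some $f^\dagger\in\mathcal F$. Then (6) gives $\langle\bar f_\beta-f^\dagger,\bar V_\beta-V^*\rangle\ge0$, so by (1),
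$$\|\bar V_\beta-V^*\|\le H\|f^\dagger\|/\beta,\qquad\|\bar f_\beta\|\le2H\|f^\dagger\|.$$
Thus $K_\beta=O(\beta)$, and accuracy $\varepsilon$ takes time polynomial in $1/\varepsilon$, with constants depending on $H$ and $\|f^\dagger\|$.

Under Assumption 1 b) this covers every finite MRP. Indeed, $\mathcal G$ is the gradient of $f\mapsto\log\int e^{g_f^2/2}d\pi_0$. This function dominates the positive definite form $\frac12\int g_f^2\,d\pi_0$, so in finite dimension its gradient is onto.

## 4. Control

Consider a Markov decision process with a compact metric state space $\mathcal S$, a finite action set $\mathcal A$, kernel $P(ds'|x)$ and mean reward $|\bar r(x)|\le1$. The network now takes inputs $x=(s,b)\in\mathcal X=\mathcal S\times\mathcal A$. Let $d_0$ be an invariant state distribution of the uniform policy, and set $\mu=d_0\otimes\mathrm{Unif}(\mathcal A)$.

For a bounded function $h$ on $\mathcal X$, let $\sigma_h(b|s)\propto e^{h(s,b)}$ be its Boltzmann policy. At inverse temperature $\kappa$, the soft Bellman operator (Asadi and Littman, 2017) is
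$$T_\kappa Q(x)=\bar r(x)+\gamma\int P(ds'|x)\,\frac1\kappa\log\Big(\frac1{|\mathcal A|}\sum_{b}e^{\kappa Q(s',b)}\Big).$$
At $\kappa=0$ the soft maximum is replaced by the average over $b$. The operator $T_\kappa$ is a $\gamma$-contraction for $\|\cdot\|_\infty$. Its fixed point $Q_\kappa^*$ and the optimal action-value function $Q^*$ satisfy
$$\|Q^*_\kappa\|_\infty\le H,\qquad\|Q_\kappa^*-Q^*\|_\infty\le H\log|\mathcal A|/\kappa .\tag{10}$$
Write $\mathcal K_R=\{V_\nu:D(\nu)\le R\}$.

**Assumption 2.**

a) *Ergodicity:* $d_0$ has full support. There are $C_1$ and $k$ with $P(\cdot|x)\le C_1d_0$ and $P_0^k(s,\cdot)\ge d_0/C_1$ for all $x,s$, where $P_0$ is the state kernel of the uniform policy.

b) *Realizability:* $\phi$ is continuous in $x$, and for every $\bar\kappa$ there is $R$ with $Q_\kappa^*\in\mathcal K_R$ for all $\kappa\le\bar\kappa$.

No closure of the function class under $T_\kappa$ is required. Assumption 2 holds for every finite decision process that is irreducible and aperiodic under the uniform policy, if $\phi$ is universal. To see b), note that for bounded $h$, shifting $a$ by $h(w)$ under $\pi_0$ gives
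$$\int h(w)\,\phi(\cdot;w)\,d\pi_0\in\mathcal K_R,\qquad R=\tfrac12\int h^2\,d\pi_0 .\tag{11}$$
In finite dimension, universality makes this linear map of $h$ onto.

Let $p_h$ be the density with respect to $\mu$ of the stationary state-action law of $\sigma_h$. On-policy soft Q-learning is (3) with
$$f_t=\beta_t\,\Phi_{\kappa_t}(Q_t),\qquad Q_t=V_t[f],\qquad\Phi_\kappa(Q)=p_{\kappa Q}\,(T_\kappa Q-Q).$$

**Theorem 2 (Global convergence of soft Q-learning).** *Let Assumption 2 hold.*

*a) Given $\bar\kappa,\varepsilon>0$, let $\beta$ be sufficiently large, and then let $T$ be sufficiently large. With*
$$\beta_t=\beta\min\{1,t/T\},\qquad\kappa_t=\bar\kappa\min\{1,(t/T-1)_+\},$$
*$Q_t$ converges exponentially fast in $\|\cdot\|_\infty$ to a limit within $\varepsilon+H\log|\mathcal A|/\bar\kappa$ of $Q^*$.*

*b) There are nondecreasing schedules $\beta_t,\kappa_t$, depending on the problem, such that $\|Q_t-Q^*\|_\infty\to0$.*

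The field $\Phi_\kappa$ need not be monotone. The next lemma, proved in Appendix B, provides a branch of fixed points near which it is.

**Lemma 4 (A branch of fixed points).** *The map $(\kappa,Q)\mapsto\Phi_\kappa(Q)$ is Lipschitz on bounded sets. Fix $\bar\kappa$, and let $\mathcal B_\kappa=\{Q:\|Q-Q^*_\kappa\|_\infty\le\rho\}$. For every sufficiently small $\rho>0$ there is $\beta_{\min}$ such that, for $\kappa\le\bar\kappa$ and $\beta\ge\beta_{\min}$:*

*a) $\langle\Phi_\kappa(Q)-\Phi_\kappa(Q'),Q-Q'\rangle\le0$ for all $Q,Q'\in\mathcal B_\kappa$.*

*b) The equation $Q=\mathcal G(\beta\Phi_\kappa(Q))$ has exactly one solution in $\mathcal B_\kappa$. It lies within $\rho/2$ of $Q_\kappa^*$ and is locally Lipschitz in $(\beta,\kappa)$, both for $\|\cdot\|_\infty$.*

**Proof of Theorem 2.** For a), take $\rho\le\varepsilon$. The field $\Phi_0$ is the TD(0) field of the uniform policy. Lemma 2 therefore gives a Lipschitz path of fixed points as the learning rate rises from $0$ to $\beta$. By the uniqueness in Lemma 2, this path ends on the branch of Lemma 4, which continues it to $\bar\kappa$.

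Along the whole path, (i) and (ii) hold with a constant $K\ge2/\rho$ independent of $T$, and the speed is $O(1/T)$. Proposition 1 and (10) give the claim.

For b), apply Lemma 4 with $\bar\kappa=j$, radii $\rho_j\downarrow0$ and thresholds $\beta^{(j)}\uparrow\infty$. Move $(\beta,\kappa)$ along the segments
$$(0,0)\to(\beta^{(1)},0)\to(\beta^{(1)},1)\to(\beta^{(2)},1)\to(\beta^{(2)},2)\to\cdots.$$
The fixed points agree at the corners by uniqueness, and each segment satisfies (i) and (ii) with a finite constant. Before each segment, pause while $\tau_t$ rises to the required value, arranging that $\tau_t\to\infty$. Then traverse the segment slowly enough for (iii). Proposition 1 b) and (10) give $Q_t\to Q^*$. ∎

## 5. Finite networks and finite data

We return to policy evaluation and take $\lambda=0$. The proofs are in Appendix C.

### 5.1 Finite width and minibatches

Run (2) with independent minibatches, each consisting of $B$ independent draws from $\mu(ds)P(s,ds')$. Inside $\delta$, clip the values of the network to $[-L,L]$, where $L=1+4H^2\beta$. By (5) and (9), clipping is inactive near the fixed points.

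**Theorem 3 (Finite networks).** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon\in(0,1)$ and $\beta_t=\beta\min\{1,t/T\}$, and assume*
$$T\ge(K_\beta/\varepsilon)^C,\qquad N,B\ge T^C,\qquad\eta\le T^{-C}/m,\qquad T/\eta\in\mathbb N .$$
*Then, for any fixed probability measure $\mu'$ on $\mathcal S$, we have $\|V^N_{T/\eta}-\bar V_\beta\|_{L^2(\mu')}\le\varepsilon$ with probability at least $1-\varepsilon$.*

A Grönwall argument would require a width exponential in $T$. We avoid it by comparing the network with the mean-field response to *its own* signal and then applying Proposition 1 a).

### 5.2 Learning from one stored trajectory

Store a stationary trajectory $s_1,\dots,s_n$ with its rewards, and close it by a transition $s_n\to s_1$ with reward zero. This buffer is an MRP on the cycle $\{1,\dots,n\}$, with uniform invariant law and features $\phi(s_i;\cdot)$. We adjoin $\mathcal S$ as a null set, so that the network remains defined there. Theorems 1 and 3 then apply to the buffer, the latter with $\mu'=\mu$. They show that TD reaches the buffer's fixed point, which we denote by $\hat V_\beta$.

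**Theorem 4 (Sample complexity).** *Suppose that $P$ is uniformly ergodic with mixing time $t_{\rm mix}\geq 1$, and that $V^*\in\mathcal K_R$. With probability at least $1-\varepsilon$,*
$$\|\hat V_\beta-V^*\|^2\le\frac{HR}\beta+CH^2(1+H^3\beta)^{3/2}\sqrt{\frac{t_{\rm mix}\log(2/\varepsilon)}n}.$$

### 5.3 An example separating the two regimes

On $\mathcal S=\{\pm1\}^d$, let the chain shift the coordinates and append a fresh random sign. Its invariant law is uniform, $t_{\rm mix}\le d$, and it is not reversible for $d\ge2$. Take $\phi(s;w)=\cos(w\cdot\tilde s)$ with $\tilde s=(s,1)/\sqrt{d+1}$. For $J\subseteq\{1,\dots,d\}$ let
$$V^*(s)=\tfrac12\prod_{i\in J}s_i,\qquad r(s,s')=V^*(s)-\gamma V^*(s').$$
The product equals $\cos\big(\frac\pi2\sum_{i\in J}(1-s_i)\big)=\cos(w_J\cdot\tilde s)$, with $|w_J|^2=O(d^3)$. Hence $V^*=V_\nu$ for $\nu=\mathcal N\big((\sqrt e/2,w_J),I_m\big)$, and $D(\nu)=O(d^3)$. By Theorems 3 and 4, mean-field TD reaches error $\varepsilon$ from $\mathrm{poly}(d,H,1/\varepsilon)$ transitions, for every $J$.

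In the lazy limit started at zero, TD on the same buffer stays in the span of the $n$ sections of the tangent kernel at the $s_i$. This space does not depend on $J$. By Bessel's inequality, the squared error averaged over $J$ is at least $\frac14(1-n2^{-d})$. This is the standard dimension argument for parities (see Daniely and Malach, 2020). The separation concerns samples only, since our bounds on width and time are exponential in this example.

## 6. Conclusions and future work

With parameter noise and a slow warm-up, semi-gradient learning converges while learning its features. The lack of reversibility costs nothing beyond the length of the warm-up, and the statistical advantage of the mean-field regime is retained.

Our results do not cover the noiseless dynamics, and the warm-up may be exponentially long. The control theorem is an infinite-width statement that uses on-policy data, a soft maximum and realizability. Natural next steps are to weaken these requirements and to identify high-dimensional problems for which $K_\beta$ is polynomial.

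## Appendix A. Supplementary proofs for policy evaluation

We write $x\lesssim y$ for $x\le K^Cy$, where $K\ge2$ is the bound in force. By Assumption 1 a), $g_f$ and its first two derivatives are bounded by $\|f\|$. In particular, $|\nabla U_f|^2\le\|f\|^2(1+a^2)$. We use three standard facts.

**(F1)** Let $dY'=b'_t(Y')\,dt+\sqrt2\,dW$ have a non-anticipative drift and a unique solution for every continuous driving path. Let $dY=b_t\,dt+\sqrt2\,dW$, with $b$ adapted and the same initial law. Then
$$\mathrm{KL}(\mathrm{Law}\,Y\,|\,\mathrm{Law}\,Y')\le\tfrac14\,\mathbb E\int|b_t-b'_t(Y)|^2dt .$$
This is the entropy bound for Brownian motion with drift (Lehec, 2013), composed with the solution map.

**(F2)** By Cauchy–Schwarz and the inequality $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\mathrm{KL}(\nu|\nu')$,
$$\Big|\int\varphi\,d(\nu-\nu')\Big|\le\mathrm{KL}(\nu|\nu')^{1/2}\big(\|\varphi\|_{L^2(\nu)}+\|\varphi\|_{L^2(\nu')}\big).$$

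**(F3)** For constant $f$, the diffusion (3) has a self-adjoint generator $-\Lambda$ on $L^2(\pi_f)$, with Dirichlet form $\int|\nabla\varphi|^2d\pi_f$. If $C_{\rm LS}(f)\le K$, its spectral gap is at least $1/K$, and relative entropy with respect to $\pi_f$ contracts by $e^{-2t/K}$ in time $t$ (Bakry et al., 2014, Chapter 5).

### A.1 Fixed points

**Proof of Lemma 1.** Complete the square in $a$. Under $\pi_f$, the variable $w$ has density proportional to $e^{g_f^2/2}$ with respect to the standard Gaussian, and $a-g_f(w)$ is an independent standard normal variable. This gives $|\mathcal G(f)|\le M$ and $\int a^2d\pi_f\le1+M^2$.

By the Holley–Stroock lemma and tensorization, the pair $(a-g_f(w),w)$ has log-Sobolev constant at most $e^{M^2/2}$. The map from this pair to $(a,w)$ is $(1+M)$-Lipschitz. This proves (5).

Let $\mathrm{Cov}_\theta$ denote covariance under $\pi_{f'+\theta(f-f')}$. Then
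$$\mathcal G(f)(s)-\mathcal G(f')(s)=\int_0^1\mathrm{Cov}_\theta\big(\psi(s;\cdot),U_{f-f'}\big)\,d\theta .$$
Pairing with $f-f'$ gives $\int_0^1\mathrm{Var}_\theta(U_{f-f'})\,d\theta$. Since $\mathrm{Var}_\theta\,\psi(s;\cdot)\le1+M^2$, Cauchy–Schwarz gives (6).

Finally,
$$D(\nu)-\langle f,V_\nu\rangle=\mathrm{KL}(\nu|\pi_f)-\log\int e^{g_f^2/2}\,d\pi_0 .\tag{12}$$
The right side is minimal at $\nu=\pi_f$, which is (7). ∎

**Proof of Lemma 2.** For $\beta=0$ the solution is $0$. For $\beta>0$ the equation reads $\beta^{-1}A^{-1}f+\mathcal G(f)=V^*$. By (1) and (6), its left side is a continuous, strongly monotone map of $\mathcal F$. Such a map is bijective by the Browder–Minty theorem.

Put $X=\bar V_\beta-V^*$. Inserting $\bar f_\beta=-\beta AX$ in (7) gives
$$\frac{D(\bar\nu_\beta)-D(\nu)}\beta+\frac{\|X\|^2}H\le2\|X\|\,\|V_\nu-V^*\|\le\frac{\|X\|^2}{2H}+2H\|V_\nu-V^*\|^2,$$
which is (8). The choice $\nu=\pi_0$ gives $\|X\|\le2H^2$ and the first two bounds in (9).

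For the third bound, put $Y=\bar V_\beta-\bar V_{\beta'}$, so that
$$\bar f_\beta-\bar f_{\beta'}=-(\beta-\beta')AX-\beta'AY .$$
Pairing with $Y$ and using (1) and (6) gives $\|Y\|_\infty\le4H^2(1+M^2)(\beta-\beta')$. Substitute this back and use $2\beta'\le M$.

If $f$ is orthogonal to all the functions in (11), the continuous function $g_f$ vanishes. Under Assumption 1 b) this forces $f=0$. These functions are therefore dense, and the right side of (8) tends to zero. ∎

### A.2 The response to a signal

**Lemma 5.** *Let $f,f'$ be signals bounded by $K$ up to time $t$. Then $|a_t|\le|\xi_t|+K$ for a standard normal $\xi_t$. Moreover, $D(\nu_t)\lesssim1$, and for $t-1\le u\le t$,*
$$\|V_t[f]-V_t[f']\|_\infty^2\lesssim\int_0^t\|f_v-f'_v\|^2dv,\qquad\|V_t[f]-V_u[f]\|_\infty^2\lesssim m(t-u).\tag{13}$$

**Proof.** The drift in (3) is locally Lipschitz with linear growth, so the equation is pathwise well posed. Let $\Xi$ be the stationary Ornstein–Uhlenbeck process driven by $W$. Then
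$$\omega_t=\Xi_t+\int_{-\infty}^te^{-(t-v)}\,\nabla U_{f_v}(\omega_v)\,dv .$$
The first coordinate gives the bound on $a_t$. Hence each fixed moment of $|\nabla U_{f_v}(\omega_v)|$ is $\lesssim1$.

Let $Y$ be the part of the integral over $v\le t-1$. Then $\omega_t$ is the endpoint of an Ornstein–Uhlenbeck process started at $\Xi_{t-1}$ with the additional adapted drift $\nabla U_{f_v}(\omega_v)+Y/(1-e^{-1})$. Thus (F1) gives $D(\nu_t)\lesssim1$.

The first bound in (13) follows from (F1) and (F2). The second follows from $|\psi(s;\omega)-\psi(s;\omega')|\le(1+|a|)|\omega-\omega'|$ and $\mathbb E|\omega_t-\omega_u|^2\lesssim m(t-u)$. ∎

**Proof of Lemma 3.** Shift time so that $I=[0,2\ell]$, and put
$$\bar f=\bar f_{2\ell},\qquad\bar\nu=\pi_{\bar f},\qquad\tilde f_u=f_u-\bar f,\qquad\zeta^2=\int_I\|\tilde f_u\|^2du\le6K^2\ell\varepsilon^2+3\Delta^2 .$$
Since $\|X_{2\ell}\|_\infty\le2K+1$, the claim is trivial unless $\Delta\le1$ and $K\zeta$ is below a small absolute constant. We assume both, so that $\zeta^2\lesssim\ell\varepsilon^2+\Delta$.

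*Step 1: expansion of the Girsanov density.* Let $\bar\omega$ be the neuron driven by $f$ before time $0$ and by $\bar f$ afterwards. Define
$$\mathcal M_u=\frac1{\sqrt2}\int_0^u\nabla U_{\tilde f_v}(\bar\omega_v)\cdot dW_v,\qquad Z_u=\exp\big(\mathcal M_u-\tfrac12[\mathcal M]_u\big).$$
The quadratic variation satisfies $[\mathcal M]_{2\ell}\le\frac12\int_I\|\tilde f_v\|^2(1+\bar a_v^2)\,dv$. If $\zeta>0$, Jensen's inequality with weights $\|\tilde f_v\|^2/\zeta^2$ and Lemma 5 give
$$\mathbb E\exp\big([\mathcal M]_{2\ell}/(CK^2\zeta^2)\big)\le2 .$$
Since $K\zeta$ is small, Novikov's condition holds and $\mathbb EZ_u^4\le(\mathbb Ee^{28[\mathcal M]_u})^{1/2}\le2$. The Burkholder–Davis–Gundy inequality gives $\|\mathcal M_u\|_{L^8}\le CK\zeta$. Using $|e^x-1-x|\le x^2(1+e^x)/2$ and Hölder's inequality, we obtain
$$\|Z_u-1-\mathcal M_u\|_{L^2}\le CK^2\zeta^2 .$$
This is also true when $\zeta=0$.

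Fix a state $s$ and put $\chi=\psi(s;\cdot)-\mathcal G(\bar f)(s)$. Then $|\chi|\le|a|+K$ and $\int\chi\,d\bar\nu=0$. For $u\in[\ell,2\ell]$, Girsanov's theorem gives
$$V_u[f](s)-\mathcal G(\bar f)(s)=\mathbb E\big[\chi(\bar\omega_u)(1+\mathcal M_\ell)\big]+\mathbb E\big[\chi(\bar\omega_u)(\mathcal M_u-\mathcal M_\ell)\big]+O(K^3\zeta^2).\tag{14}$$

*Step 2: loss of memory.* Let $\mathsf S_u=e^{-u\Lambda}$ be the semigroup associated with $\bar f$, and let $\nu'$ be the law of $\bar\omega_\ell$. By (12) and Lemma 5, $\mathrm{KL}(\nu_0|\bar\nu)\lesssim1$. By (F3), $\mathrm{KL}(\nu'|\bar\nu)\lesssim e^{-2\ell/K}$. The spectral gap and (F2) then give
$$\int(\mathsf S_{u-\ell}\chi)^2\,d\nu'\lesssim e^{-2(u-\ell)/K}+e^{-\ell/K}.$$
By the Markov property and Cauchy–Schwarz, the first term on the right of (14) is $\lesssim e^{-(u-\ell)/(2K)}$ in absolute value.

The second term equals $\int\Theta\,d\nu'$, where $\Theta(\omega)=\mathbb E[\chi(\bar\omega_u)(\mathcal M_u-\mathcal M_\ell)\mid\bar\omega_\ell=\omega]$. The moment bounds of Step 1 also hold for the stationary process, so $\Theta$ has $L^2$ norm $\lesssim1$ under both $\nu'$ and $\bar\nu$. By (F2), replacing $\nu'$ with $\bar\nu$ costs $\lesssim e^{-\ell/K}$.

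*Step 3: linear response.* By Itô's formula, $\psi(s;\cdot)$ and all the functions $U_g$, $g\in\mathcal F$, lie in the domain of $\Lambda$. The map $g\mapsto\Lambda U_g$ is bounded from $\mathcal F$ to $L^2(\bar\nu)$. Define
$$k_u=\int_\ell^u\mathsf S_{u-v}U_{\tilde f_v}\,dv,\qquad h_u=\Lambda k_u,\qquad y_u(s)=\langle\psi(s;\cdot),h_u\rangle_{\bar\nu}=\langle\chi,h_u\rangle_{\bar\nu}.$$
We claim that $\int\Theta\,d\bar\nu=y_u(s)$. Both sides are linear and continuous in $\tilde f\in L^2(I;\mathcal F)$. It therefore suffices to take $\tilde f=g\,\mathbf 1_{[v_1,v_2]}$ with $[v_1,v_2]\subseteq[\ell,u]$. In this case
$$2(\mathcal M_u-\mathcal M_\ell)=U_g(\bar\omega_{v_2})-U_g(\bar\omega_{v_1})+\int_{v_1}^{v_2}\Lambda U_g(\bar\omega_v)\,dv .$$
In stationarity, $\mathbb E[\chi(\bar\omega_u)U_g(\bar\omega_v)]=\langle\chi,\mathsf S_{u-v}U_g\rangle_{\bar\nu}$, and its derivative in $v$ is $\langle\chi,\mathsf S_{u-v}\Lambda U_g\rangle_{\bar\nu}$. After multiplying by $\chi(\bar\omega_u)$ and taking expectations, the boundary terms together contribute $y_u(s)$, and so does the integral. This proves the claim.

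By (6), $\|\mathcal G(\bar f_u)-\mathcal G(\bar f)\|_\infty\lesssim\|\bar f_u-\bar f\|$. We have thus shown that on $[\ell,2\ell]$,
$$X_u=y_u+z_u,\qquad\|z_u\|_\infty\lesssim\zeta^2+e^{-(u-\ell)/(2K)}+\|\bar f_u-\bar f\|.\tag{15}$$

*Step 4: the energy estimate.* Let $\mathcal E_u=\langle h_u,k_u\rangle_{\bar\nu}$, the squared $H^{-1}$ norm of $h_u$. The path $h$ is continuous, and $k$ is absolutely continuous with $\dot k=-h+U_{\tilde f}$. By the symmetry of $\Lambda$ and the spectral gap,
$$\tfrac12\dot{\mathcal E}_u=\langle h_u,\dot k_u\rangle_{\bar\nu}=-\|h_u\|^2_{L^2(\bar\nu)}+\langle\tilde f_u,y_u\rangle\le-\mathcal E_u/K+\langle\tilde f_u,y_u\rangle .$$
Cauchy–Schwarz for the Dirichlet form gives $\|y_u\|^2_\infty\le(2+K^2)\,\mathcal E_u$.

Monotonicity gives $\langle f_u^{\rm mon},y_u\rangle\le-\langle f_u^{\rm mon},z_u\rangle$. Therefore
$$\langle\tilde f_u,y_u\rangle\le K\big(\|y_u\|_\infty+\|z_u\|_\infty\big)\|z_u\|_\infty+\big(\|f^{\rm err}_u\|+\|\bar f_u-\bar f\|\big)\|y_u\|_\infty .$$
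By Young's inequality and (15),
$$\dot{\mathcal E}_u+\mathcal E_u/K\lesssim\zeta^4+e^{-(u-\ell)/K}+\|f^{\rm err}_u\|^2+\|\bar f_u-\bar f\|^2 .$$
Integrating from $\mathcal E_\ell=0$ gives $\mathcal E_{2\ell}\lesssim\zeta^4+\ell e^{-\ell/K}+\Delta^2$. Since $\ell e^{-\ell/K}\le2Ke^{-\ell/(2K)}$, the lemma follows from (15) at $u=2\ell$. ∎

### A.3 Proof of Proposition 1

a) For $u<0$ put $\bar f_u=0$, $F_u=0$ and $\tau_u=\tau_0$. The deviation $X_u=V_u[f]-\bar V_u$ vanishes for $u\le0$, and it is continuous by (6) and (13). Suppose that $t\le t_1$ is the first time at which $\|X_t\|_\infty=\tau_t^{-1/2}$. Put $\tau=\tau_t$ and $\ell=\tau^{1/4}$.

For $q\ge8$, we have $\tau_u\ge\tau/2$ on $[t-2\ell,t]$ and $\|X_u\|_\infty\le1/K_u$ there. By (i) and (ii), Lemma 3 applies with $K=K_t$ and $f_u^{\rm mon}=F_u(V_u[f])-\bar f_u$. Here $\varepsilon^2\le2/\tau$, and (iii) gives $\Delta^2\le(1+32\ell^3)/\tau^2$. Hence
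$$\tau^{-1/2}\le\tau^{C/q}\big(2\tau^{-3/4}+6\tau^{-5/8}+e^{-\tau^{1/8}/4}\big).$$
If $q$ is a large enough absolute constant, this is false for every $\tau\ge2^q$.

b) Compose $F_t$ with the projection onto the ball of radius $K_t$ in $\mathcal F$. By (13), Picard iteration gives a global solution of the modified equation. By (i) and (ii), the projection is inactive when $\|V-\bar V_t\|_\infty\le1/K_t$. The modified maps thus satisfy (ii), and a) shows that the solution stays in this region. It therefore solves the original equation. Uniqueness follows from (13) and Grönwall's inequality.

c) Suppose that $\|X_u\|_\infty\le\varepsilon_j\le K^{-q/2}$ for all $u\ge t_j\ge T$. Apply Lemma 3 with $\Delta=0$ and $\ell=8K\log(1/\varepsilon_j)$. For $t\ge t_{j+1}:=t_j+2\ell$ and $q$ large, it gives
$$\|X_t\|_\infty\le K^C(1+\ell)\,\varepsilon_j^2\le\varepsilon_j^{3/2}=:\varepsilon_{j+1}.$$
Start from $t_0=T$ and $\varepsilon_0=K^{-q/2}$. Summing the geometric series gives $t_{j+1}-T\le48K\log(1/\varepsilon_j)$, which is the claimed rate on $[t_j,t_{j+1}]$.

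It follows that $\int_t^\infty\|f_u-\bar f_T\|^2du\to0$. By (F1) and Pinsker's inequality, $\nu_{2t}$ is asymptotic in total variation to the law obtained by running the constant signal $\bar f_T$ from $\nu_t$ for time $t$. That law tends to $\pi_{\bar f_T}$ by Lemma 5, (12) and (F3). ∎

## Appendix B. Supplementary proofs for control

**Proof of Lemma 4.** The positive constants $C_*,c_*$ may depend on the decision process and on the bounds for $\kappa$ and $\|Q\|_\infty$. They do not depend on $\rho\le1$ or on $\beta$.

*Stationary laws.* Let $\|h\|_\infty,\|h'\|_\infty\le L$, and let $P_h$ be the state kernel of $\sigma_h$. Since $\sigma_h\ge e^{-2L}\sigma_0$, we have $P_h^k(s,\cdot)\ge c_*d_0$. By Doeblin's theorem there is a unique invariant law $d_h$, and $c_*d_0\le d_h\le C_1d_0$. Moreover,
$$d_h-d_{h'}=\sum_{j\ge0}d_{h'}(P_h-P_{h'})P_h^j .$$
The term $j=0$ has total mass zero, and its density with respect to $d_0$ is bounded by $C_*\|h-h'\|$. The later terms decay geometrically in total variation. Their densities do too, because $P_h(s,\cdot)\le C_1d_0$. Since $p_h=|\mathcal A|\,\sigma_h\,dd_h/dd_0$, we conclude that
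$$c_*\le p_h\le C_*,\qquad\|p_h-p_{h'}\|\le C_*\|h-h'\| .\tag{16}$$

The soft maximum equals $\int_0^1\sum_b\sigma_{\theta\kappa Q}(b|s)\,Q(s,b)\,d\theta$. It is therefore Lipschitz in $(\kappa,Q)$ on bounded sets, including at $\kappa=0$. With (16), this proves the first assertion. By contraction, $\kappa\mapsto Q^*_\kappa$ is Lipschitz for $\|\cdot\|_\infty$.

*Monotonicity.* Let $Q,Q'\in\mathcal B_\kappa$ and $X=Q-Q'$. Then
$$(T_\kappa Q-T_\kappa Q')(x)=\gamma\int P(ds'|x)\sum_b\tilde\sigma(b|s')X(s',b),\qquad\tilde\sigma=\int_0^1\sigma_{\kappa(Q-\theta X)}\,d\theta\le e^{4\kappa\rho}\sigma_{\kappa Q}.$$
By Jensen's inequality and the stationarity of $p_{\kappa Q}\,\mu$,
$$\int p_{\kappa Q}\,(T_\kappa Q-T_\kappa Q')^2\,d\mu\le\gamma^2e^{4\kappa\rho}\int p_{\kappa Q}\,X^2\,d\mu .$$
Also $\|T_\kappa Q'-Q'\|_\infty\le2\rho$. For small $\rho$, (16) therefore gives
$$\langle\Phi_\kappa(Q)-\Phi_\kappa(Q'),X\rangle\le-(1-\gamma e^{2\kappa\rho})\int p_{\kappa Q}X^2d\mu+2\rho\,\|p_{\kappa Q}-p_{\kappa Q'}\|\,\|X\|\le-c_*\|X\|^2 .\tag{17}$$

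*Compactness.* Measures with $D(\nu)\le R$ have uniformly bounded second moments, and $\phi$ is bounded and uniformly continuous on compact sets. Hence $\mathcal K_R$ is bounded and equicontinuous, and so precompact in $C(\mathcal X)$. The same holds for
$$\mathcal C=\{\theta(Q-Q'):\theta\in[0,1],\ Q,Q'\in\mathcal K_R\}.$$
Since $\mu$ has full support, any sequence in $\mathcal C$ that tends to zero in $L^2(\mu)$ tends to zero uniformly.

*Existence.* Let $\Pi Q=Q_\kappa^*+\theta(Q-Q^*_\kappa)$, with $\theta=\min\{1,\rho/\|Q-Q_\kappa^*\|_\infty\}$, be the radial retraction onto $\mathcal B_\kappa$. The map $Q\mapsto\mathcal G(\beta\Phi_\kappa(\Pi Q))$ is continuous on $C(\mathcal X)$. Its image is precompact, because $D(\pi_f)\le\|f\|^2$ by (5) and (7). Schauder's theorem gives a fixed point $\bar Q=\mathcal G(\bar f)$, with $\bar f=\beta\Phi_\kappa(\Pi\bar Q)$.

Take $R$ from Assumption 2 b). Since $\Phi_\kappa(Q_\kappa^*)=0$, inequalities (7) and (17) give
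$$D(\pi_{\bar f})\le R+\langle\bar f,\bar Q-Q^*_\kappa\rangle\le R-c_*\beta\,\|\Pi\bar Q-Q^*_\kappa\|^2 .$$
Thus $\bar Q\in\mathcal K_R$, and $\Pi\bar Q-Q_\kappa^*$ is an element of $\mathcal C$ with squared norm at most $R/(c_*\beta)$. For large $\beta$, uniformly in $\kappa\le\bar\kappa$, its supremum norm is at most $\rho/2$. Hence $\Pi\bar Q=\bar Q$.

*Uniqueness and regularity.* Let $\bar Q,\bar Q'$ be solutions for $(\beta,\kappa)$ and $(\beta',\kappa')$ that both lie in $\mathcal B_\kappa$. For the solutions just constructed, this holds when $|\kappa-\kappa'|$ is small. If $M$ bounds the two signals, (6) and (17) give
$$\|\bar Q-\bar Q'\|_\infty\le(1+M^2)\,\|\beta\Phi_\kappa(\bar Q')-\beta'\Phi_{\kappa'}(\bar Q')\| .$$
This proves both uniqueness and local Lipschitz continuity. ∎

## Appendix C. Supplementary proofs for finite networks and finite data

**Proof of Theorem 3.** Write $[V]$ for the clipped function and put $F_t(V)=\beta_t(T^0[V]-[V])$. This map is $2\beta$-Lipschitz on $\mathcal F$. Choose $K$ to be a fixed power of $K_\beta/\varepsilon$ such that (i) and (ii) hold, $\beta(1+2L)\le K$, and $\tau=K^q\ge4/\varepsilon^2$. As in Theorem 1 a), the assumption on $T$ gives (iii), and also $T\ge\tau$. Put
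$$\vartheta=T\,(N^{-1}+B^{-1}+\eta m)\le1 .$$

Interpolate (2) in continuous time by freezing the drift on each step. Let $V_k'=\frac1N\sum_{i\ge3}\psi(\cdot;\omega_k^i)$. Define two random signals by
$$f_t=F_{k\eta}(V^N_k),\qquad f'_t=F_{k\eta}(V'_k),\qquad t\in[k\eta,(k+1)\eta).$$
Each $a_k^i$ is the sum of a centered Gaussian variable of variance at most $2$ and a term bounded by $K$. Hence the fixed moments of $a^i_k$ and of $|\omega_k^i|/\sqrt m$ are $\lesssim1$.

*A cavity system.* Consider a second system with the same minibatches. Its neurons $i\ge3$ follow (2) with $V'_k$ in place of $V_k^N$. Its neurons $1$ and $2$ solve (3) with the signal $f'$. We compare the two drifts along the paths of the original system.

- For $i\ge3$, they differ by at most $2\beta(|a_k^1|+|a_k^2|)(1+|a_k^i|)/N$. The sum of the mean squares is $\lesssim1/N$.
- For $i=1,2$, the minibatch is independent of the configuration at step $k$, so replacing its average by $\nabla U_{f_t}$ has mean square cost $\lesssim1/B$. Replacing $f$ by $f'$ costs $\lesssim1/N^2$. Unfreezing the drift costs $\lesssim\eta m$, because $|\nabla U_f(\omega)-\nabla U_f(\omega')|\le C\|f\|(1+|a|)|\omega-\omega'|$.

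Apply (F1) conditionally on the minibatches and then average. The relative entropy of the original system with respect to the cavity system on $[0,T]$ is $\lesssim\vartheta$.

*Decorrelation.* In the cavity system, neurons $1$ and $2$ are conditionally independent given the others, and their outputs have conditional mean $V_t[f']$. Hence
$$\prod_{i=1,2}\big(\psi(s;\omega^i_k)-V_{k\eta}[f'](s)\big)$$
has mean zero there. By (F2), its mean in the original system is $\lesssim\sqrt\vartheta$ in absolute value.

By (13), $\mathbb E\|V_t[f]-V_t[f']\|_\infty^2\lesssim T/N^2$, so the same bound holds with $f$ in place of $f'$. The neurons are exchangeable and $f$ is symmetric in them. Expanding the square gives, for every $s$ and every $k\le T/\eta$,
$$\mathbb E\,\big|V_k^N(s)-V_{k\eta}[f](s)\big|^2\lesssim\sqrt\vartheta .\tag{18}$$

*Conclusion.* Combining (18), the second bound in (13) and $|\beta_t-\beta_{k\eta}|\le\beta\eta/T$ gives
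$$\mathbb E\int_0^T\|f_t-F_t(V_t[f])\|^2\,dt\lesssim T\sqrt\vartheta .$$
The numbers $K$, $\tau$ and $1/\varepsilon$ are at most $T$, while $\vartheta\le3T^{1-C}$ with $C$ the constant in the theorem. For large $C$, Markov's inequality shows that with probability at least $1-\varepsilon$ this integral is at most $\tau^{-2}$ and $\|V^N_{T/\eta}-V_T[f]\|_{L^2(\mu')}\le\varepsilon/2$. On that event, Proposition 1 a) applied to the realized signal gives $\|V_T[f]-\bar V_\beta\|_\infty\le\varepsilon/2$. ∎

**Proof of Theorem 4.** We use a PAC-Bayesian argument (McAllester, 1999). Let $\hat\nu$ be the Gibbs measure of the buffer's fixed point. Let $\hat{\mathcal D}$ and $\mathcal D$ be the averages of $\delta(s,s';\hat V_\beta)\,(\hat V_\beta-V^*)(s)$ over the buffer and over $\mu(ds)P(s,ds')$ respectively. By (7), $0\le R+\beta\hat{\mathcal D}$. By (1), $\mathcal D\le-\|\hat V_\beta-V^*\|^2/H$. Hence
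$$\|\hat V_\beta-V^*\|^2\le HR/\beta+H\,|\hat{\mathcal D}-\mathcal D| .\tag{19}$$

For fixed $\omega,\omega'$, the function
$$\frac{\delta\big(s,s';\psi(\cdot;\omega)\big)\,\big(\psi(s;\omega')-V^*(s)\big)}{(1+2|a|)(H+|a'|)}$$
is bounded by $1$. Let $\xi(\omega,\omega')$ be its buffer average minus its population average. Changing one $s_i$ changes $\xi$ by at most $4/n$. Only the closing transition contributes to the mean, so $|\mathbb E\xi|\le2/n$.

For a function of a uniformly ergodic chain with bounded differences $c_i$, Paulin (2015) proves
$$\mathbb P\big(|\xi-\mathbb E\xi|\ge u\big)\le2\exp\Big(-\frac{2u^2}{9\,t_{\rm mix}\sum_ic_i^2}\Big).$$
It follows that $\mathbb E\exp\big(n\xi^2/(Ct_{\rm mix})\big)\le2$. Integrate over $\pi_0\otimes\pi_0$, and apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-\varepsilon$, simultaneously for all $\nu$,
$$\iint\xi^2\,d\nu\,d\nu\le\frac{Ct_{\rm mix}}n\Big(2D(\nu)+\log\frac2\varepsilon\Big).$$
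The Donsker–Varadhan formula also gives $\int a^2d\nu\le4D(\nu)+2$. Finally,
$$\hat{\mathcal D}-\mathcal D=\iint(1+2|a|)(H+|a'|)\,\xi\;d\hat\nu\,d\hat\nu ,$$
so Cauchy–Schwarz gives
$$|\hat{\mathcal D}-\mathcal D|\le CH\,\big(1+D(\hat\nu)\big)^{3/2}\sqrt{t_{\rm mix}\log(2/\varepsilon)/n}.$$
By (9) applied to the buffer, $D(\hat\nu)\le2H^3\beta$. Substituting in (19) completes the proof. ∎
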